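# Late Relapses of Adaptive Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected squared error of the last iterate of stochastic AdaGrad-Norm on noiseless least squares with smoothly distributed features. Its decay is governed by the top Lyapunov exponent $\lambda(h)$ of SGD with constant stepsize $h$. If $\lambda$ is negative up to the initial stepsize, the decay is faster than every power of $t$, and it is linear (geometric) for bounded features. If $\lambda$ has a zero below the initial stepsize, linear convergence in expectation fails. The error then lies between $t^{-2}$ and $t^{-3/2}$. It has exact order $t^{-2}$ when the zeros are simple, as for standard Gaussian features. The cause is a rare relapse, in which the error falls below $e^{-\sqrt t}$ and returns to constant order. As a consequence, the time after which the error stays small has infinite mean. The proof uses a time reversal of the algorithm that is accurate up to a constant factor over every horizon.

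## 1 Introduction

We study the noiseless least squares problem
$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_a f_a(x),\qquad f_a(x)=\tfrac12\langle a,x-x^*\rangle^2 ,$$
given independent samples $a_0,a_1,\dots$ of the feature vector $a$. Stochastic gradient descent (SGD) with a small constant stepsize converges linearly in expectation on this problem (Needell et al., 2016), but it diverges with a large one.

AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) lowers the stepsize in response to the observed gradients. Its scalar version, AdaGrad-Norm (Ward et al., 2019), is
$$b_{t+1}^2=b_t^2+\|\nabla f_{a_t}(x_t)\|^2,\qquad x_{t+1}=x_t-\frac{\eta}{b_{t+1}}\nabla f_{a_t}(x_t).$$
Xie, Wu and Ward (2020) analyze it in two stages on $L$-smooth, strongly convex interpolation problems. Once $b_t>\eta L$, convergence is linear. Before that, their Restricted Uniform Inequality of Gradients (RUIG) gives an alternative: with high probability, within $O(1/\epsilon)$ steps, either $b_t$ passes $\eta L$ or some iterate has squared error at most $\epsilon$. Their guarantee from an arbitrary $b_0$ therefore concerns the best iterate.

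We ask what happens after the second outcome. An accurate iterate produces small gradients, so $b_t$ stalls, possibly at a value where SGD is not stable. *How likely is the algorithm to lose the accuracy it has reached, and what does this cost in expectation?*

For an arbitrary $b_0$, the best rate in expectation that we know of under interpolation is $O(1/t)$, for averaged and bounded iterates (Levy et al., 2018; Vaswani et al., 2020; Ou and Wang, 2026). Jin et al. (2024) prove mean-square convergence of the last gradient without a rate. Ou and Wang (2026) rule out a universal last-iterate rate by scheduling late noise pulses, and ask which sampling assumptions restore a rate. Chezhegov et al. (2025) obtain lower bounds from heavy-tailed noise. Collins-Woodfin et al. (2024) derive exact risk curves for Gaussian least squares as $d\to\infty$, over $O(d)$ steps.

Lyapunov exponents were used as a stability criterion for SGD by Chemnitz and Engel (2025). Closest in mechanism is the work of Gess and Heydecker (2026). For constant-stepsize SGD on a univariate network with negative logarithmic drift, they show that spike probabilities decay polynomially in the spike height. Here the algorithm itself moves the drift through zero, and we study decay in time.

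**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $|\cdot|$ also denotes Lebesgue measure or total mass. The positive constants $c,C$ may depend on the feature law, $x_0-x^*$, $b_0$ and $\eta$. We write $\asymp$ for two-sided bounds valid for all large $t$, and $O(t^{-\infty})$ for decay faster than every power.

### 1.1 Main Contributions

Call a stepsize *critical* if SGD with that stepsize has Lyapunov exponent zero. Informally, our results are the following.

1. Theorem 1 shows that the mean-square error changes from fast decay to polynomial decay when $\eta/b_0$ passes the smallest critical stepsize.
2. Theorem 2 gives the exact polynomial order, which is $t^{-2}$ when the critical stepsizes are simple.
3. Theorem 3 exhibits the relapses. The first time the error is small has finite mean, while the last time it is large has infinite mean.

**Table 1:** Guarantees for AdaGrad-Norm under interpolation. The earlier results cover larger function classes.

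| Source | Initial stepsize | Quantity | Error |
|---|---|---|---|
| Xie et al. | below $1/L$ | last iterate, high probability | linear |
| Xie et al. | arbitrary | best iterate, high probability | $O(1/t)$ |
| Vaswani et al.; Ou and Wang | arbitrary | average, expectation | $O(1/t)$ |
| **Theorem 1** | below all critical values | last iterate, expectation | linear if $L<\infty$ |
| **Theorem 1** | above a critical value | last iterate, expectation | $\Omega(t^{-2})$, $O(t^{-3/2})$ |
| **Theorem 2** | above simple critical values | last iterate, expectation | $\Theta(t^{-2})$ |

## 2 Problem Setup

Put $z_t=(x_t-x^*)/\eta$, $h_t=\eta/b_t$, $\ell_t=-\log h_t$ and $Z_t=(z_t,\ell_t)$. We use two forms of the update.

**Normalized Form:**
$$h_{t+1}^{-2}=h_t^{-2}+\|a_t\|^2\langle a_t,z_t\rangle^2,\qquad z_{t+1}=z_t-h_{t+1}\langle a_t,z_t\rangle a_t.\tag{1}$$

**Path Form:**
$$\ell_{t+1}=\ell_t+\chi(z_{t+1}-z_t),\qquad \chi(v)=-\tfrac12\log(1-\|v\|^2).\tag{2}$$

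The second follows from $\|z_{t+1}-z_t\|^2=1-h_{t+1}^2/h_t^2$. We set $\chi(v)=\infty$ for $\|v\|\ge1$. Since $\|z_{t+1}\|^2\le\|z_t\|^2+\|z_{t+1}-z_t\|^2$ and $\chi(v)\ge\|v\|^2/2$,
$$\|z_t\|^2\le\|z_0\|^2+2(\ell_t-\ell_0).\tag{3}$$
This is a form of Lemma 3 of Xie et al. (2020).

**Assumptions.** The following hold throughout.

**(A1)** $d\ge3$, $x_0\ne x^*$, and $b_0,\eta>0$.

**(A2)** The feature vector has a $C^1$ density $p$ on $\mathbb R^d$. Both $p$ and $\nabla p$ decay faster than every power. For some $L\in(0,\infty]$, $p(a)>0$ exactly when $\|a\|^2<L$.

Every nondegenerate Gaussian satisfies (A2). The update is even in $a$, so we take $p$ even. Positivity of $p$ near zero gives
$$\mathbb P\big(|\langle a,u\rangle|\ge c,\ \|a\|\le1\big)\ge c\quad\text{for all unit vectors }u,\tag{4}$$
which implies RUIG. When $L<\infty$, the problem therefore satisfies every assumption of Theorem 1 of Xie et al. (2020).

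## 3 Critical Stepsizes

The top Lyapunov exponent of SGD with stepsize $h$ is
$$\lambda(h)=\lim_{n\to\infty}\frac1n\,\mathbb E\log\big\|(I-ha_{n-1}a_{n-1}^\top)\cdots(I-ha_0a_0^\top)\big\|.$$
We write $\lambda_\ell=\lambda(e^{-\ell})$. A stepsize $h_c>0$ is **critical** if $\lambda(h_c)=0$. It has **order** $\gamma$ if $|\lambda(h)|/|h-h_c|^\gamma$ is bounded above and away from zero near $h_c$. It is **simple** if $\gamma=1$.

**Proposition 1.** *The function $\lambda$ is negative on some interval $(0,\bar h]$ and is $C^1$ on $[\bar h,\infty)$. It is negative whenever $hL\le2$. Moreover, $\lambda(h)\ge\frac1d\mathbb E\log|1-h\|a\|^2|$, which tends to infinity with $h$. In particular, critical stepsizes exist.*

The claims in the next two examples are proved in Appendix E.

**Example 1. Isotropic Features.** Let $p$ be rotation invariant, and let $\varphi$ be the density of $\log\|a\|^2$. If $\varphi'/\varphi$ is strictly decreasing on $(-\infty,\log L)$, there is exactly one critical stepsize, and it is simple. This covers $\mathcal N(0,I)$ and the bounded law $p(a)\propto(L-\|a\|^2)_+^2$. For $\mathcal N(0,I)$ we have $h_c>2/(d+2)$.

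**Example 2. Perturbed Features.** Let $L=\infty$, fix $h_0$, and fix a sufficiently large $\sigma$. For almost every sufficiently small $\vartheta>0$, all critical stepsizes of $(1-\vartheta)p+\vartheta\,\mathcal N(0,\sigma^2I)$ below $h_0$ are simple.

## 4 Mean-Square Convergence Rates

All proofs are in the appendices.

**Theorem 1. (Threshold for linear convergence in expectation)**

***Case 1:*** *If $(0,h_0]$ contains no critical stepsize, then $\mathbb E\|x_t-x^*\|^2=O(t^{-\infty})$. If also $L<\infty$, then $\mathbb E\|x_t-x^*\|^2\le Ce^{-ct}$.*

***Case 2:*** *If $(0,h_0)$ contains a critical stepsize, then for all large $t$,*
$$c\,t^{-2}\le\mathbb E\|x_t-x^*\|^2\le C\,t^{-3/2}.$$

By Proposition 1, Case 2 applies whenever $\mathbb E\log|1-h_0\|a\|^2|>0$.

**Theorem 2. (Exact rate)** *In Case 2, suppose that $h_0$ is not critical and that every critical stepsize below it has finite order. Let $\gamma$ be the largest order. There is $\epsilon_0>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0]$,*
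$$\mathbb E\|x_t-x^*\|^2\asymp\mathbb P\big(\|x_t-x^*\|^2>\epsilon\big)\asymp t^{-\frac32-\frac1{2\gamma}}.$$
*In particular, both quantities have order $t^{-2}$ in Example 1, for every $h_0>h_c$ and every $x_0\ne x^*$.*

**Remark 1.** For $\mathcal N(0,I)$, constant-stepsize SGD diverges exponentially in mean square when $h>2/(d+2)$. AdaGrad-Norm started in $(2/(d+2),h_c)$ nevertheless falls under Case 1. Its mean-square behavior is decided by the Lyapunov threshold of SGD.

**Theorem 3. (Relapses)** *In Case 2 there is $\epsilon_0>0$ such that, for all large $t$, with probability at least $ct^{-2}$,*
$$\max_{t/3\le j\le2t/3}\|x_j-x^*\|\le\eta e^{-\sqrt t}\qquad\text{and}\qquad\|x_t-x^*\|^2>\epsilon_0.$$
*For $0<\epsilon\le\epsilon_0$, let $T_\epsilon$ be the last time at which $\|x_t-x^*\|^2>\epsilon$, or zero if there is none. Then $\mathbb P(T_\epsilon\ge t)\ge c/t$, and so $\mathbb ET_\epsilon=\infty$. In the setting of Theorem 2 with $\gamma=1$, $\mathbb P(T_\epsilon\ge t)\asymp1/t$.*

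**Remark 2.** The first time the squared error is at most $\epsilon$ has finite mean, because the upper bound in Theorem 1 is summable. Our results are thus consistent with the best-iterate guarantee of Xie et al. (2020). They show that the minimum over iterates is essential for a logarithmic dependence on the confidence. For the last iterate to fail with probability at most $\delta$ at each time $t\ge T$, one needs $T\ge c\delta^{-1/2}$ as $\delta\to0$.

## 5 Excursion Framework

The exponent has a simple heuristic explanation. While the error is tiny, the stepsize is frozen and $\log\|z_t\|$ moves like a random walk with drift $\lambda$. The stepsize freezes within $t^{-1/2}$ of a simple critical value with probability of order $t^{-1/2}$. The walk is then nearly centered, and returns at time $t$ with probability of order $t^{-3/2}$.

The $3/2$ law is classical and underlies on-off intermittency (Heagy et al., 1994). See Grama et al. (2017) for exit times of random matrix products, and Sornette (1994) for power laws produced by sweeping a parameter through an instability. Our main task is to control the law of the self-generated stepsize on arbitrarily small scales.

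### 5.1 The Two Stages and the Frozen Walk

Under $\mathbb P_\omega$, time is counted from the state $\omega=(z,\ell)$. The first lemma adapts Stage II of Xie et al. (2020) to possibly unbounded features.

**Lemma 1. (Stage II)** *There is $\bar h>0$, equal to $3/(2L)$ if $L<\infty$, such that $\lambda<0$ on $(0,\bar h]$ and the following holds. For fixed $R$, all states with $\|z\|\le R$ and $\min(h_0,\bar h)\le e^{-\ell}\le h_0$ satisfy*
$$\mathbb E_\omega\big[\|z_n\|^2;\,h_1\le\bar h\big]\le\|z\|\,\varrho(n),\qquad n\ge1.$$
*Here $\varrho(n)=O(n^{-\infty})$, and $\varrho(n)=Ce^{-cn}$ if $L<\infty$.*

This proves Theorem 1 when $h_0\le\bar h$. From now on let $h_0>\bar h$, and put
$$\bar\ell=-\log\bar h,\qquad J=[\ell_0,\bar\ell],\qquad R_0^2=\|z_0\|^2+2|J|.$$
By (3), the algorithm stays in $\Omega_0=\{0<\|z\|\le R_0\}\times J$ until $\ell_t>\bar\ell$. We call this period Stage I. All estimates below are uniform in $\ell\in J$.

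Write $z=e^su$ with $\|u\|=1$, and let $du$ be the uniform probability on the sphere. The **frozen walk** is SGD with stepsize $e^{-\ell}$. Its law, and the corresponding expectation, are denoted by $\mathbb Q^\ell_z$.

**Lemma 2. (Frozen walk)** *A frozen step from $e^su$ to $e^{s+\xi}u'$ has a density $q_\ell(u,u',\xi)$ with respect to $du'\,d\xi$.*

*(a) There are $\beta\in(0,1)$ and a function $\bar q$ of $(\langle u,u'\rangle,\xi)$ with $\int e^{11|\xi|/4}\bar q\,du'd\xi<\infty$ such that*
$$q_\ell\le\bar q,\qquad |q_\ell-q_{\ell'}|\le|\ell-\ell'|\,\bar q,\qquad q_\ell\ge\beta\ \text{ for }\xi\in[-2,-1].$$

*(b) The direction has a stationary density $\pi_\ell\in[c,C]$, which is Lipschitz in $\ell$ in the supremum norm. The stationary mean of $\xi$ is $\lambda_\ell$, which is $C^1$ in $\ell$.*

*(c) There is a bounded function $\psi_\ell(u)$, uniformly Lipschitz in $\ell$, such that $Y(z,\ell)=s+\psi_\ell(u)$ has the following properties. The process $Y(z_n,\ell)-n\lambda_\ell$ is a martingale. Its increments have conditional variance at least $c$ and a uniformly bounded conditional exponential moment. For $0<\theta\le1$,*
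$$1+\theta\lambda_\ell+c_1\theta^2\le\mathbb Q^\ell_z\,e^{\theta(Y(z_1,\ell)-Y(z,\ell))}\le1+\theta\lambda_\ell+C_1\theta^2.\tag{5}$$

*(d) The reversed walk, with density $\hat q_\ell(u,u',\xi)=\pi_\ell(u')q_\ell(u',u,-\xi)/\pi_\ell(u)$, satisfies (a)–(c) with $[1,2]$ in place of $[-2,-1]$ and $-\lambda_\ell$ in place of $\lambda_\ell$.*

Set $m_\ell=\pi_\ell(u)\,du\,ds$ and $m=m_\ell\,d\ell$.

### 5.2 Time Reversal in Stage I

A **box** is a set $\Omega=\{0<\|z\|\le R\}\times I$ with $I\subseteq J$ a closed interval. We consider two chains on a box, each killed at its exit time $\zeta$.

- The **forward chain**, with kernel $P$, is AdaGrad-Norm.
- The **backward chain**, with kernel $\hat P$, draws $z'$ from $\hat q_\ell$ and then sets $\ell'=\ell-\chi(z'-z)$.

**Lemma 3. (Time reversal)** *For all $f,g\ge0$ on a box, with constants independent of $n$,*
$$c\int g\,\hat P^nf\,dm\le\int f\,P^ng\,dm\le C\int g\,\hat P^nf\,dm .$$

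**Lemma 4. (Occupation and climbing)** *Both chains on a fixed box have the following properties.*

*(a) For all $\omega\in\Omega$ and $0<\theta\le1$, $\ \mathbb E_\omega\sum_{j<\zeta}\|z_j\|^\theta\le C\theta^{-3}$.*

*(b) Given $\delta,D>0$, there are $r,c>0$ such that, for large $t$,*
$$\sum_{j<t/4}\mathbb P_\omega(\|z_j\|\ge r,\ j<\zeta)\ge c$$
*whenever $\omega=(z,\ell)\in\Omega$, $\operatorname{dist}(\ell,\partial I)\ge\delta$, $|\lambda_\ell|\le t^{-1/2}$ and $\|z\|\ge e^{-D\sqrt t}$.*

**Lemma 5. (The stepsize does not concentrate)** *For the algorithm on $\Omega_0$,*
$$\sum_{n\ge0}\mathbb P(Z_n\in\cdot\,,\ n<\zeta)\le Cm+G',\qquad\text{where }\int\|z\|^{-5/2}\,dG'<\infty .$$

### 5.3 Long Excursions

Fix a large horizon $t$. Call $z$ **deep** if $\|z\|\le t^{-10}$ and **shallow** otherwise. Let $\tau$ be the first shallow time.

**Lemma 6. (Freezing)** *Start from $(z,\ell)\in\Omega_0$, and let $n\le t$. Let the hybrid process follow $\mathbb Q_z^\ell$ until time $\sigma=n\wedge\tau$, and then follow AdaGrad-Norm from $(z_\sigma,\ell)$. The laws of $(z_j)_{j\le t}$ under the hybrid process and under AdaGrad-Norm differ by at most $Ct^{-18}$ in total variation. Under the hybrid law, $\Xi=\sum_{j<\sigma}\chi(z_{j+1}-z_j)$ satisfies $\mathbb E\min(1,\Xi)\le Ct^{-19}$.*

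Define the entrance and exit measures
$$\nu_\ell=\int_{\rm shallow}\mathbb Q^\ell_z(z_1\in\cdot\,,\ z_1\text{ deep})\,m_\ell(dz),\qquad \mu_{\ell,k}=\int_{\rm deep}\mathbb Q^\ell_z(\tau=k,\ z_k\in\cdot)\,m_\ell(dz).$$

**Lemma 7. (Excursions of the frozen walk)**

*(a) Let $z$ be deep, $k\ge2$ and $n\ge3k$. Up to an added measure of mass at most $e^{-ck}$,*
$$\mathbb Q^\ell_z(\tau=n,\ z_n\in\cdot)\le Ck^{-1/2}\,\mathbb Q^\ell_z(\tau\ge k)\,\mu_{\ell,k}.$$
*Moreover,*
$$|\mu_{\ell,k}|\int\mathbb Q^\ell_z(\tau\ge k)\,\nu_\ell(dz)\le\frac{C}{k(1+k\lambda_\ell^2)}.$$

*(b) If $t^{-11}\le\|z\|\le t^{-10}$, then $\mathbb Q^\ell_z(t^{0.99}\le\tau\le t)\le Ct^{-0.14}$.*

*(c) There is a constant $D$ such that $\mathcal R=\{z:-(D+1)\sqrt t\le s\le-D\sqrt t\}$ has the following property. If $z\in\mathcal R$, $|\lambda_\ell|\le t^{-1/2}$ and $t/3\le n\le t$, then*
$$\mathbb Q^\ell_z\Big(\max_{j\le n}\|z_j\|\le e^{-\sqrt t},\ z_n\in\cdot\Big)\ge ct^{-1/2}\,m_\ell|_{\mathcal R}.$$

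## 6 Discussions

An initial stepsize that is too large has a lasting effect on AdaGrad-Norm. Even with bounded, independent samples and no noise at the solution, the mean-square error changes from linear to polynomial decay.

The results are asymptotic in $t$, and we have not tracked how the constants depend on the dimension or the initialization. The proofs need a feature density, so they do not cover sampling from a fixed finite data set. We also do not know whether the critical stepsizes of every anisotropic Gaussian are simple. Theorems 1 and 3 apply to those laws regardless.

# Supplementary Material

Appendices A and B derive the theorems from the lemmas. Appendix C treats the frozen walk, Appendix D the adaptive chains, and Appendix E the claims of Section 3.

## A Proof of the Upper Bounds

Let $\zeta$ be the exit time from $\Omega_0$, and put $\Phi_t=\mathbb E[\|z_t\|;\,t<\zeta]$. Applying Lemma 1 at the last step of Stage I gives
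$$\mathbb E\|z_t\|^2\le R_0\Phi_t+\sum_{j<t}\Phi_j\,\varrho(t-j).\tag{6}$$

### A.1 Case 1 of Theorem 1

Here $\lambda_\ell\le-c$ on $J$. Fix $\theta$ so small that the right side of (5) is at most $1-2c_2$, with $c_2>0$. Let $V=e^{\theta Y-B\ell}$.

Consider a surviving step with $g=\ell'-\ell$. By (12) in Appendix D, its density is at most $q_\ell+Cg\bar q$. Changing $\psi_\ell$ to $\psi_{\ell'}$ costs a factor at most $1+Cg$. Since $ge^{-Bg}\le1/B$, we obtain
$$PV\le(1-2c_2+C/B)V.$$
For large $B$ this gives $\Phi_t\le Ce^{-ct}$, because $\|z\|\le CV$ on $\Omega_0$. Now use (6). ∎

### A.2 The general upper bound

We prove
$$\mathbb E\|z_t\|^2\le C\Psi(t),\qquad \Psi(t)=t^{-3/2}\int_J\frac{d\ell}{1+t\lambda_\ell^2}.\tag{7}$$
We have $\Psi(t)\ge ct^{-5/2}$, and $\Psi(k)\le(t/k)^{5/2}\Psi(t)$ for $k\le t$. By (6), it therefore suffices to show $\Phi_t\le C\Psi(t)$ for large $t$.

**Reduction to long excursions.** An *excursion* is a maximal run of consecutive deep times. Apply Lemma 4(a) with $\theta=1/\log t$. From any state, the expected number of shallow times before $\zeta$ is at most $C\log^3t$. By Markov's inequality and the strong Markov property, this number exceeds $N=\lceil\log^5t\rceil$ with probability $O(t^{-\infty})$.

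Paths with $z_t$ deep contribute at most $t^{-10}$ to $\Phi_t$. On the remaining paths, times $0$ and $t$ are shallow, and at most $N$ excursions have total length at least $t-N$. Hence one of the following holds:

- (i) one excursion has length at least $t/2$;
- (ii) two excursions have length at least $t/(4N)$.

**Entrances.** Let $\mathcal E_i$ be the law of $Z_i$ on the event that $i<\zeta$ and an excursion starts at time $i$. Apply one forward step to the shallow part of the measure in Lemma 5. For the term $Cm$, use (12), change variables from $\ell$ to $\ell'$, and use $\pi_\ell\le C\pi_{\ell'}$. For $G'$, use $P\|z\|^{-5/2}\le C\|z\|^{-5/2}$ and Markov's inequality. This gives
$$\sum_i\mathcal E_i\le C\,\nu_\ell\,d\ell+\mathcal E',\qquad|\mathcal E'|\le Ct^{-25}.\tag{8}$$
Both $|\nu_\ell|$ and $|\mu_{\ell,k}|$ are at most the stationary mean of $|\xi|$, so they are bounded.

**One marked excursion.** Let $\Gamma_j$ be events determined by the $z$-path up to time $j$. Put
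$$H_j(\omega)=\mathbb E_\omega[\|z_j\|;\,j<\zeta,\ \Gamma_j],\qquad \bar H=\sup_{\omega\text{ shallow}}\sum_{j\le t}H_j(\omega),$$
with $H_j=0$ outside $\Omega_0$. Lemma 4(a) gives $\bar H\le C$. For deep $\omega=(z,\ell)$ and $n+j\le t$,
$$\mathbb E_\omega[H_j(Z_n);\,\tau=n<\zeta]\le\mathbb Q^\ell_z[H_j(z_n,\ell);\,\tau=n]+Ct^{-18}.$$
Indeed, by (2), the left side is the mean of a bounded functional of the $z$-path. Omitting the first $n$ increments of $\ell$ from the survival condition increases that functional, and Lemma 6 then applies.

Let $3k\ge t^{0.99}$. Apply the first part of Lemma 7(a), and sum over $n$ using the definition of $\bar H$. The resulting bound does not depend on the entrance time $i$. We may therefore use (8), followed by the second part of Lemma 7(a), to get
$$\sum_i\sum_{n=3k}^{t-i}\int\mathbb E_\omega[H_{t-i-n}(Z_n);\,\tau=n<\zeta]\,\mathcal E_i(d\omega)\le C\bar H\,\Psi(k)+Ct^{-16}.\tag{9}$$

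**The two cases.** For (i), take $k=\lfloor t/6\rfloor$ and let $\Gamma_j$ be the sure event. By (9), the contribution is at most $C\Psi(t)$.

For (ii), take $k=\lfloor t/(12N)\rfloor$ and mark the earlier excursion. Let $\Gamma_j$ be the event that an excursion of length at least $3k$ is completed by time $j$.

From a shallow state, a surviving step lands in $\{\|z\|<t^{-11}\}$ with probability at most $Ct^{-2}$. By Lemmas 6 and 7(b), each shallow time is therefore followed by an excursion of length in $[3k,t]$ with probability at most $Ct^{-0.14}$. There are at most $C\log^3t$ shallow times in expectation. Applying Lemma 4(a) at the end of the first such excursion gives $\bar H\le Ct^{-0.14}\log^3t$.

Since $\Psi(k)\le CN^{5/2}\Psi(t)$, case (ii) contributes $o(\Psi(t))$. This proves (7). ∎

## B Proof of the Lower Bounds and of the Theorems

Let $h_c=e^{-\ell_c}<h_0$ be critical. By Proposition 1, we can choose $\delta>0$ such that
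$$I=[\ell_c-2\delta,\ell_c+2\delta]\subset(\ell_0+\delta,\bar\ell-\delta),\qquad e^{-\ell}L>2\ \text{ for }\ell\le\ell_c+2\delta .$$
Choose $0<\rho<\|z_0\|$ such that $\chi(v)<\delta/2$ for $\|v\|\le2\rho$. Let $\Omega'=\{0<\|z\|\le\rho/2\}\times I$, with exit time $\zeta'$.

### B.1 Reaching the critical stepsize

We claim that for each compact $\mathcal K\subset\Omega'$ there are $n_0$ and $c$ with
$$\sum_{i\le n_0}\mathbb P(Z_i\in\cdot)\ge c\,m|_{\mathcal K}.\tag{10}$$

Fix a target $(z^*,\ell^*)\in\mathcal K$, and call the sum of $\chi$ along a path its cost. Build a path in three parts.

1. Move radially from $z_0$ to the sphere of radius $\rho$, in steps so small that the cost is below $\delta/2$.
2. Make round trips between two distinct points of that sphere.
3. Jump to $z^*$, at cost below $\delta/2$.

By choosing the number and length of the round trips, we can make the total cost exactly $\ell^*-\ell_0$.

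Every step has $z'\ne z$ and $\|z'\|\le\|z\|$. Thus $\Delta=z-z'$ satisfies $0<\|\Delta\|^2\le2\langle\Delta,z\rangle$. By (11) and (12) below, the path density is positive and continuous near this path.

The derivative of the cost with respect to the turning point of a round trip is $2\nabla\chi(v)$ for some $v\ne0$, which is nonzero. Hence the map from paths to final states is a submersion there. The law of the final state therefore dominates a positive multiple of $m$ near the target. Compactness gives (10).

### B.2 Descent, wait and return

Take $\mathcal R$ and $D$ from Lemma 7(c). Take $r$ from Lemma 4(b) for the box $\Omega'$, with $D+1$ in place of $D$. Put
$$\Lambda_t=\{\ell:|\ell-\ell_c|\le\delta,\ |\lambda_\ell|\le t^{-1/2}\},\qquad\mathcal K=\Omega'\cap\{\|z\|\ge r\}.$$

*Descent.* Lemma 4(b) for the backward chain gives $\sum_{j<t/4}\hat P^j\mathbf 1_{\mathcal K}\ge c$ on $\mathcal R\times\Lambda_t$. Together with Lemma 3 and (10), this gives, for large $t$,
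$$\sum_{i\le t/3}\mathbb P(Z_i\in\cdot)\ge c\,m|_{\mathcal R\times\Lambda_t}.$$

*Return.* Let $g_j(\omega)=\mathbb P_\omega(\|z_j\|\ge r,\ j<\zeta')$. Lemma 4(b) for the forward chain gives $\sum_{j\le t/3}g_j\ge c$ on $\mathcal R\times\Lambda_t$.

*Wait.* Let $\mathcal A_t$ be the event that $t<\zeta$, $\|z_t\|\ge r$, and $\|z_n\|\le e^{-\sqrt t}$ for $t/3\le n\le2t/3$. Fix $i,j\le t/3$, and apply Lemmas 6 and 7(c) to the $t-i-j$ steps after time $i$. The omitted cost $\Xi$ exceeds $\delta$ with probability at most $Ct^{-19}$. When $\Xi\le\delta$, survival of the hybrid process in $\Omega'$ ensures $\ell_t\le\bar\ell$. Therefore
$$\mathbb P(\mathcal A_t)\ge ct^{-1/2}\int_{\mathcal R\times\Lambda_t}\mathbb P\big(Z_i\in d(z,\ell)\big)\int_{\mathcal R}g_j(z',\ell)\,m_\ell(dz')-Ct^{-18}.$$

Average this inequality over the pairs $(i,j)$, of which there are at most $t^2$. Since $m_\ell(\mathcal R)=\sqrt t$,
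$$\mathbb P(\mathcal A_t)\ge c\,t^{-3/2}|\Lambda_t|-Ct^{-18}.$$
The function $\lambda_\ell$ is Lipschitz, so $|\Lambda_t|\ge ct^{-1/2}$ and the error term is negligible.

### B.3 Conclusion

Put $\epsilon_0=\eta^2r^2/2$. The bound $\mathbb P(\mathcal A_t)\ge ct^{-2}$ and (7) prove Case 2 of Theorem 1 and the first claim of Theorem 3.

In Theorem 2 the zeros in $J$ are isolated, hence finite in number, and the integral in (7) is $O(t^{-1/(2\gamma)})$. Choosing $\ell_c$ of order $\gamma$ gives $|\Lambda_t|\ge ct^{-1/(2\gamma)}$. Markov's inequality completes the proof of Theorem 2.

Finally, Lemma 4(a) and the strong Markov property give
$$\frac ct\le\sum_{n\ge t}\mathbb P(\|z_n\|\ge r,\ n<\zeta)\le C\,\mathbb P(\exists n\ge t:\|z_n\|\ge r)\le C\,\mathbb P(T_\epsilon\ge t).$$
For $\gamma=1$, summing the probabilities in Theorem 2 gives the matching upper bound. ∎

## C Proof of Lemmas on the Frozen Walk

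### C.1 Proof of Lemma 2

**(a)** Let $p_h$ be the density of $w=\sqrt h\,a$. The map $w\mapsto\Delta=\langle w,z\rangle w$ is two-to-one onto $\{\langle\Delta,z\rangle>0\}$, with Jacobian $2|\langle w,z\rangle|^d$. Thus $z'=z-\Delta$ has Lebesgue density
$$p_h\!\left(\Delta/\sqrt{\langle\Delta,z\rangle}\right)\langle\Delta,z\rangle^{-d/2}\tag{11}$$
on that half-space.

On any compact interval of $\ell$, both $p_h$ and $|\partial_\ell p_h|$ are at most $\bar p(w)=C(1+\|w\|)^{-d-10}$. Moreover, $\ell\mapsto p_h/\bar p$ is $C^1$ in the supremum norm. Define $\bar q$ by using $\bar p$ in (11). It is rotation invariant and gives both upper bounds, on any compact interval.

Take $\|z\|=1$. The positive moment of $\|z'\|$ of order $11/4$ is finite because $\|z'\|\le1+\|w\|^2$. The negative one is finite because the density is bounded on $\{\|z'\|\le1/2\}$ and $d\ge3$.

If $\|z'\|\le1/e$, then $\|\Delta\|^2/\langle\Delta,z\rangle\le1+1/e<3/2\le hL$. Compactness gives the lower bound.

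**(b), (c)** Let $K_\ell=\int q_\ell\,d\xi$ and $K_\ell^\circ=K_\ell-\beta$. The latter is a nonnegative kernel of mass $1-\beta$. Let $g_\ell(u)$ be the mean of $\xi$ from direction $u$. Define
$$\pi_\ell=\beta\sum_{j\ge0}\mathbf 1\,(K_\ell^\circ)^j,\qquad\psi_\ell=\sum_{j\ge0}(K_\ell^\circ)^jg_\ell .$$
Then $\pi_\ell\ge\beta$ is stationary and Lipschitz in $\ell$ in $L^1$. The function $\psi_\ell$ is $C^1$ in $\ell$ in the supremum norm, and
$$g_\ell+K_\ell\psi_\ell=\psi_\ell+\beta\int\psi_\ell\,du .$$
This gives the martingale, with drift $\beta\int\psi_\ell\,du$ equal to the stationary mean of $\xi$.

Consequently $n^{-1}\log\|z_n\|$ converges to this drift in $L^1$ from each basis vector. The norm of a matrix is within a factor $\sqrt d$ of its largest column norm, so the drift is $\lambda_\ell$.

For the uniform bounds on $\pi_\ell$, write $\int\bar q\,d\xi\le M+\bar K$, where $\bar K$ depends only on $\langle u,u'\rangle$ and has integral at most $1/2$. Then
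$$\|fK_\ell\|_\infty\le M\|f\|_1+\tfrac12\|f\|_\infty ,$$
and the same holds for $K_\ell^\circ$. Applied to the partial sums defining $\pi_\ell$, this gives $\pi_\ell\le2M+2$. Applied to
$$\pi_\ell-\pi_{\ell'}=(\pi_\ell-\pi_{\ell'})K_\ell+\pi_{\ell'}(K_\ell-K_{\ell'}),$$
it gives the Lipschitz bound.

The exponential moment follows from (a). On the uniform component of mass $\beta$, the increment of $Y$ is bounded and has variance at least $1/12$. This gives the variance bound. It also gives (5), because $0\le e^x-1-x\le x^2e^{|x|}$, and $e^x-1-x\ge cx^2$ on bounded sets.

**(d)** The bounds on $\pi_\ell$ transfer (a) to $\hat q_\ell$. The reversed walk has stationary density $\pi_\ell$ and mean increment $-\lambda_\ell$. The construction of $\psi_\ell$ applies again and gives a Lipschitz function of $\ell$. ∎

### C.2 Proof of Lemma 7

Let $S_j$ be the change in $\log\|z\|$ after $j$ frozen steps, and let $X_n^*=\max_{j\le n}|S_j-j\lambda_\ell|$. By Lemma 2(c) and the inequalities of Doob and Burkholder, $\mathbb E(X_n^*)^4\le Cn^2$.

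We use the splitting of Nummelin (1978). At each step toss a coin with success probability $\beta$. On success, draw a uniform direction and set $\xi=-3/2+U$, with $U$ uniform on $[-1/2,1/2]$. Otherwise use the residual kernel. If $N_j$ counts the successes, then
$$S_j=S_j^\circ+U_1+\dots+U_{N_j},$$
where the $U_i$ are independent of the coins, the directions and $S^\circ$.

We also use the local limit theorem: the density of $(U_1+\dots+U_n)/\sqrt n$ converges uniformly to that of $\mathcal N(0,1/12)$ (Feller, 1971, XV.5).

**(a)** On $\{N_j\ge1\}$, the direction at time $j$ has density $\beta\sum_{i<j}\mathbf 1(K^\circ_\ell)^i\le\pi_\ell$. On $\{N_j\ge\beta j/2\}$, the law of $z_j$ is therefore at most $Cj^{-1/2}m_\ell$. The complementary event has probability at most $e^{-cj}$.

Cut the path at times $k$ and $n-k$, as is customary for conditioned walks (see Denisov and Wachtel, 2015). Drop the constraint on the middle piece and apply the preceding bound to it. This proves the first claim.

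For the second claim, start the direction from $\pi_\ell$ and put $M_k=\max_{0\le j\le k}S_j$. Integrating over the initial value of $s$, and using stationarity, gives
$$\alpha_k:=|\mu_{\ell,k}|=\mathbb E[M_k-M_{k-1}],$$
$$\hat\alpha_k:=\int\mathbb Q^\ell_z(\tau\ge k)\,d\nu_\ell=\mathbb E\Big(-\max_{1\le j\le k}S_j\Big)_+=\alpha_k-\lambda_\ell .$$
The sequence $\hat\alpha_k$ is nonincreasing, and hence so is $\alpha_k$. If $\lambda_\ell\le0$, then
$$\tfrac k2\alpha_k\le\mathbb E[M_k-M_{\lfloor k/2\rfloor}]\le\mathbb E\big(X_k^*-\tfrac k2|\lambda_\ell|\big)_+\le C\sqrt k\,(1+\sqrt k|\lambda_\ell|)^{-3}.$$
Also $\alpha_k=\mathbb E(\min_{j<k}(S_k-S_j))_+$. Reversing the path shows that $\hat\alpha_k$ is this same quantity for the reversed walk. The displayed bound thus holds for $\hat\alpha_k$ when $\lambda_\ell\ge0$.

The two numbers differ by $|\lambda_\ell|$, so in both cases $\alpha_k\hat\alpha_k\le Ck^{-1}(1+\sqrt k|\lambda_\ell|)^{-2}$.

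**(b)** If $\lambda_\ell\le-t^{-0.45}$, the event forces $X_t^*\ge t^{0.54}$. This has probability at most $Ct^{-0.16}$.

Otherwise let $n=\lfloor t^{0.45}\rfloor$, and let $X$ be the martingale of Lemma 2(c), shifted to start at zero. On $\{\tau>n\}$, it stays below $y=\log t+C$ until time $n$. Let $\sigma$ be the minimum of $n$ and its exit time from $[-n^{1/3},y]$.

The largest of the first $n$ absolute increments has $L^2$ norm at most $C\log t$. Optional stopping therefore gives
$$\mathbb E(X_\sigma)_-=\mathbb E(X_\sigma)_+\le C\log t,\qquad c\,\mathbb E\sigma\le\mathbb EX_\sigma^2\le Cn^{2/3}.$$
On $\{\tau>n\}$, either $X_\sigma<-n^{1/3}$ or $\sigma=n$. The probability is thus at most $Cn^{-1/3}\log t\le Ct^{-0.14}$.

**(c)** Choose $D_0$ large. With probability at least $1/2$, we have $N_{n-1}\ge\beta n/3$ and $\max_{j<n}|S_j^\circ|\le D_0\sqrt t$. Require also that the last coin succeeds, so that the final direction is uniform and independent of the rest. Condition on the coins, the directions and $S^\circ$.

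To end at a prescribed radius in $\mathcal R$, the sum of the $N=N_n$ uniforms must take a value $x$ with $|x|\le(D_0+2)\sqrt t$. Its density there is at least $ct^{-1/2}$.

Given the unordered values of the uniforms, their order is uniformly random. Put $T_i=\sum_{j\le i}(U_j-x/N)$. Then $T_i/(N-i)$ is a martingale (Serfling, 1974) and $\mathbb ET_i^2\le i$. Doob's inequality on the first half, and symmetry on the second, give $\mathbb E\max_iT_i^2\le CN$. So $\max_i|T_i|\le D_1\sqrt t$ with conditional probability at least $1/2$, for a constant $D_1$.

On these events, $\max_{j\le n}S_j\le(2D_0+D_1+3)\sqrt t$. Take $D=2D_0+D_1+4$ and use $\pi_\ell\le C$. ∎

## D Proof of Lemmas on the Adaptive Chains

### D.1 Proof of Lemma 1

For a unit vector $u$,
$$\mathbb E\|(I-haa^\top)u\|^2=1-h\,\mathbb E\big[\langle a,u\rangle^2(2-h\|a\|^2)\big].$$
This is below one, uniformly in $u$, if $hL\le2$ or if $h$ is small. Jensen's inequality then gives $\lambda(h)<0$.

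An adaptive step satisfies $\|z'\|^2=\|z\|^2-2h'\langle a,z\rangle^2+\|z'-z\|^2$. By (4),
$$\mathbb E\,h'\langle a,z\rangle^2\ge\frac{c\|z\|^2}{h^{-1}+\|z\|}.$$
If $hL\le3/2$, then $\|z'-z\|^2\le\frac32h'\langle a,z\rangle^2$. In general,
$$\mathbb E\|z'-z\|^2\le\min(1,Ch^2\|z\|^2)\le\frac{C'h\|z\|^2}{h^{-1}+\|z\|}.$$
Choose $\bar h$ small if $L=\infty$. In either case, for $h\le\bar h$,
$$\mathbb E\|z'\|^2\le\Big(1-\frac c{h^{-1}+\|z\|}\Big)\|z\|^2 .$$
In particular, the expectation in the lemma is at most $\mathbb E_\omega\|z_1\|^2\le C\|z\|^2$.

For a second bound, let $A\ge\max(2,e^\ell)$ and suppose $\|a_i\|^2\le A$ for $i<j$. While $h_i^{-1}\le A$, (3) gives $\|z_i\|^2\le C\log A$. When $h_{i+1}^{-1}>A$, the argument of Lemma 4 of Xie et al. (2020) gives
$$\|z_i\|^2-\|z_{i+1}\|^2\ge h_{i+1}\langle a_i,z_i\rangle^2\ge(h_{i+1}^{-1}-h_i^{-1})/A .$$
Hence $h_j^{-1}+\|z_j\|\le CA\log A$.

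Iterate the contraction on these decreasing events, and use $\|z_n\|\le R+n$ on the complement. The expectation is at most
$$C\exp\big(-c(n-1)/(A\log A)\big)+n(R+n)^2\,\mathbb P(\|a\|^2>A).$$
Take $A\ge L$ constant if $L<\infty$, and $A=C+\sqrt n$ otherwise. The geometric mean of the two bounds proves the lemma. ∎

### D.2 Proof of Lemma 3

Let $G=\langle a,z\rangle a$. The adaptive increment $\Delta=z-z'$ satisfies
$$G=\frac{\Delta}{h'}=\frac{\Delta}{h\sqrt{1-\|\Delta\|^2}}.$$
The map $\Delta\mapsto G$ has Jacobian $h^{-d}(1-\|\Delta\|^2)^{-d/2-1}=h'^{-d}e^{2(\ell'-\ell)}$. Compare this with a frozen step of size $h'$, whose Jacobian is $h'^{-d}$. The adaptive step therefore has density
$$e^{2(\ell'-\ell)}\,q_{\ell'}(u,u',\xi),\qquad\ell'=\ell+\chi(z'-z).\tag{12}$$

Consider a path $(e^{s_j}u_j,l_j)_{j\le n}$ in the box that obeys (2). For fixed positions, passing from the variable $l_0$ to $l_n$ is a translation. By (12), the forward weight of the path from $m$, divided by the backward weight of its reversal from $m$, is
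$$e^{2(l_n-l_0)}\prod_{j<n}\frac{\pi_{l_j}(u_j)}{\pi_{l_{j+1}}(u_j)}.$$
The function $\log\pi_\ell$ is uniformly Lipschitz in $\ell$, and $l_j$ is monotone. The logarithm of this ratio is thus at most $C|J|$ in absolute value, for every $n$. ∎

### D.3 Proof of Lemma 4

For the backward chain, "frozen" refers to the reversed walk, and $\lambda_\ell$ is replaced by $-\lambda_\ell$. Let $\kappa(\omega)$ be the probability of exiting in one step, so that $\mathbb E\sum_{j<\zeta}\kappa(Z_j)\le1$.

By (4) or Lemma 2(d), a step has length at least $c\|z\|$ with probability at least $c$. Such a step either exits or moves $\ell$ by at least $c\|z\|^2$. Since $\ell$ is monotone in a bounded interval,
$$\mathbb E_\omega\sum_{j<\zeta}\|z_j\|^2\le C.\tag{13}$$

Next, let $W(z)$ be either $1$ or $1+|s|$. Suppose $|V(z,\ell)|\le C(1+\|z\|)$, and that on the box $V$ is $CW(z)$-Lipschitz in $\ell$. Then
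$$\big|\mathbb E_\omega[V(Z_1);\,1<\zeta]-\mathbb Q^\ell_zV(z_1,\ell)\big|\le C\big(\|z\|^2W(z)+\kappa(\omega)\big).\tag{14}$$

To see this, note that surviving steps have $|\ell'-\ell|\le C\|z'-z\|^2\le C\|z\|^2e^{2|\xi|}$. On the set of such steps, the two densities differ by at most $C\|z\|^2e^{2|\xi|}\bar q$. This follows from (12) for the forward chain, and the densities agree for the backward chain. That set therefore contributes at most $C\|z\|^2W(z)$. Its complement has frozen probability at most $\kappa+C\|z\|^2$, and there we use $|V|\le C(1+\|z'\|^2)$.

**(a)** Divide $I$ into $O(1/\theta)$ intervals, on each of which $\lambda_\ell$ varies by at most $c_1\theta/4$. On each interval choose a test function as follows.

- If $\lambda_\ell\ge-c_1\theta/2$ throughout, take $V=e^{\theta Y}$.
- Otherwise $\lambda_\ell\le-c_1\theta/4$ throughout. Take $V=-e^{\theta'Y}$ with $\theta'=c_1\theta/(8C_1)$.

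By (5), the frozen drift of $V$ is at least $c\theta^2\|z\|^\theta$ in both cases.

The chain visits each interval during a single run of consecutive times. Sum (14), with $W=1$, over that run. Since $V$ is bounded on the box, (13) shows that the run contributes at most $C\theta^{-2}$. Summing over the intervals proves (a).

**(b)** Let $\ell^*$ be the starting value of $\ell$, and let $B=2\operatorname{Lip}(\lambda_\ell)/c_1$. Shrinking the box only decreases the sum in question. We may thus assume $B\delta\le1/2$ and $I=[\ell^*-\delta,\ell^*+\delta]$. The constants in (13) and (14) are uniform in $\ell^*$.

For $A\ge2/c_1$ and large $t$, put
$$\theta(\ell)=At^{-1/2}+B|\ell-\ell^*|\le1,\qquad V=e^{\theta(\ell)Y}.$$
Then $|\lambda_\ell|\le c_1\theta(\ell)/2$. By (5), a frozen step multiplies the mean of $V$ by at least $1+c_1A^2/(2t)$.

Let $n=\lceil t/4\rceil$ and $\Sigma=\mathbb E_\omega\sum_{j<n\wedge\zeta}\|z_j\|$. Iterate (14) with $W=1+|s|$, using $V\le C$ and $\|z\|^2W\le C\|z\|$ on the box. With constants independent of $A$,
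$$ce^{-AD}\le V(\omega)\le Ce^{-cA^2}+C\Sigma+C\,\mathbb P_\omega(\zeta\le n).$$

Exiting requires $\sum_{j<\zeta}(\|z_{j+1}\|^2+\|z_{j+1}-z_j\|^2)\ge c$. Each term has conditional mean at most $C\|z_j\|^2$, so $\mathbb P_\omega(\zeta\le n)\le C\Sigma$. Fixing $A$ large now gives $\Sigma\ge c$.

By (a), the times with $\|z_j\|<r$ contribute at most $C\sqrt r$ to $\Sigma$. Taking $r$ small proves (b). ∎

### D.4 Proof of Lemma 5

Let $W(z)=\|z\|^{-5/2}$. By (12), surviving steps have density at most $C\bar q$, so $PW\le CW$.

Call a pair of steps $z\to z'\to z''$ *good* if $|\xi|\le M$ and $\bar q\le M$ at both steps. Write $P^2=P_g+P_b$ for the good part and the remainder. By rotation invariance and dominated convergence, we can fix $M$ such that $P_bW\le W/2$.

On good pairs, $\|z'\|$ and $\|z''\|$ are comparable to $\|z\|$. The density with respect to $dz'\,du''ds''$ is therefore at most $C\|z\|^{-d}$. For fixed $z''$,
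$$\ell''=\ell+\chi(z'-z)+\chi(z''-z')$$
is a $2$-strongly convex function of $z'$.

Use polar coordinates about its minimizer over the ball $\{\|z'\|\le e^M\|z\|\}$. Along each ray in that ball, $\partial_r\ell''\ge2r$, and so
$$r^{d-1}dr\le C\|z\|^{d-2}\,d\ell''.$$
It follows that
$$P_g(\omega,\cdot)\le C\|z\|^{-2}\,\mathbf 1\{\|z''\|\ge c\|z\|\}\,m\le CW(z)\,\|z''\|^{1/2}\,m .$$

Apply Lemma 3, and then Lemma 4(a) for the backward chain with $\theta=1/2$. This gives $\sum_nP_gP^n(\omega,\cdot)\le CW(z)\,m$. Sorting paths by their first good pair,
$$\sum_nP^n=\sum_iP_b^i(\mathrm{Id}+P)+\sum_iP_b^iP_g\sum_nP^n .$$
Start from $Z_0$. The first term integrates $W$ to a finite value, and we take it as $G'$. The second term is at most $Cm$. ∎

### D.5 Proof of Lemma 6

An adaptive step can be written as $z'=z-v/\sqrt{1+\|v\|^2}$, where $v=\langle w,z\rangle w$ and $w\sim p_h$. The norm $\|\partial_\ell p_h\|_1$ is finite and independent of $\ell$. Hence the laws of $z'$ from $(z,\ell)$ and from $(z,\tilde\ell)$ differ by at most $C|\ell-\tilde\ell|$ in total variation.

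An adaptive step and a frozen step from the same $(z,\ell)$, with $\ell\in J$, differ by at most $C\|z\|^2$. On $\{\|z'-z\|\le1/2\}$ this follows from (12) and the upper bounds of Lemma 2(a) on a slightly larger interval. On the complement it follows from Markov's inequality.

Along a common $z$-path, (2) shows that the two values of $\ell$ differ by at most $\Xi$. Since $\min(1,\chi(v))\le C\|v\|^2$ and all frozen steps start at deep points, $\mathbb E\min(1,\Xi)\le Ct\cdot t^{-20}$. Coupling the processes step by step bounds the total variation distance by
$$Ct\big(t^{-20}+\mathbb E\min(1,\Xi)\big)\le Ct^{-18}.\qquad∎$$

## E Proof of the Claims in Section 3

**Proposition 1.** Negativity was shown in D.1. Differentiability was shown in C.1, where $h_0$ is arbitrary. The lower bound follows from $|\det M|\le\|M\|^d$ and $\det(I-haa^\top)=1-h\|a\|^2$. It is at least $(\log h)/d-C$, because $\|a\|^2$ has a bounded density. ∎

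**Example 1.** Let $U$ be a coordinate of a uniform unit vector, and put
$$\phi(y)=\tfrac12\,\mathbb E\log\big(1+U^2e^y(e^y-2)\big).$$
Then $|\phi(y)|\le C(1+|y|)$, and $\phi(y)$ has the sign of $y-\log2$. By rotation invariance, $\lambda_\ell=\int\phi(y)\varphi(y+\ell)\,dy$.

We use the standard single-crossing argument for monotone likelihood ratios. At a zero, $\log2+\ell<\log L$ by Proposition 1, and
$$\partial_\ell\lambda_\ell=\int\phi(y)\Big[\frac{\varphi'}{\varphi}(y+\ell)-\frac{\varphi'}{\varphi}(\log2+\ell)\Big]\varphi(y+\ell)\,dy<0 .$$
Every zero is therefore simple and is crossed in the same direction, so there is only one.

For $\mathcal N(0,I)$, we have $\mathbb E\|(I-haa^\top)u\|^2=1-2h+(d+2)h^2$. The strict Jensen inequality gives $h_c>2/(d+2)$. ∎

**Example 2.** For small $\vartheta$, the mean-square contraction of constant-stepsize SGD in D.1 persists on $(0,\bar h]$. Only $J$ therefore matters. The series in C.1 show that $\lambda$ and $\psi$ are $C^1$ in $(\ell,\vartheta)$.

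Differentiate $g+K\psi=\psi+\lambda$ at $\vartheta=0$ and integrate against $\pi_\ell$. This gives
$$\partial_\vartheta\lambda\ge\lambda_\ell^{\mathcal N}-\lambda_\ell-2\|\psi_\ell\|_\infty ,$$
where $\lambda_\ell^{\mathcal N}$ is the exponent of $\mathcal N(0,\sigma^2I)$. By Proposition 1, the right side is positive on $J$ for large $\sigma$.

For small $\vartheta$, the zero set is thus locally a $C^1$ graph $\vartheta=\vartheta(\ell)$. Zeros that are not simple correspond to critical points of this graph. By Sard's theorem, the corresponding values of $\vartheta$ have measure zero. ∎
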